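# PRIVATE RECOMMENDATIONS RESTORE THE LAW OF THE FEW UNDER CONTENT HETEROGENEITY

Claude

*Autonomous unpublished manuscript*

***Abstract***— *On online social networks, a few users attract most subscriptions. Zhang, Park and van der Schaar found that this "law of the few" fails in pure equilibria when contents are imperfect substitutes. We determine how far that failure extends, for strictly concave benefits whose marginal value vanishes at infinity. Expected audiences stay bounded in every mixed Nash equilibrium. However, for every degree of heterogeneity and every link cost below the no-link threshold, the game with many users has a strict correlated equilibrium in which, with probability $1-O(1/n)$, a fixed number of influencers receive all subscriptions and produce nearly the autarky amount. The rate $1/n$ is optimal. Under an additional curvature bound, and for cheap links, publishing total output creates a sharp threshold: large networks can keep an influencer's production of constant order exactly when the elasticity of substitution is at least two. For logarithmic benefits, the ratio of the best correlated welfare to the best Nash welfare tends to the elasticity of substitution, as first the population grows and then the link cost vanishes.*

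## I. INTRODUCTION

Users of an online social network (OSN) decide how much content to produce and whom to follow. They rarely see the whole network when they do so. Instead, the platform shows each of them private suggestions, such as accounts to follow or prompts to post. This paper asks whether such suggestions, with no payments attached, can change which networks are sustainable.

Building on the unilateral linking model of Bala and Goyal [2], Galeotti and Goyal [3] derived the law of the few for perfectly substitutable contents. Zhang, Park and van der Schaar [1] replaced perfect substitution by Dixit–Stiglitz preferences [4] and reached the opposite conclusion: in strict pure equilibria, high producers make up a non-vanishing fraction of the population [1, Theorem 4], and a star never forms [1, Corollary 2]. The reason is saturation. Every subscriber produces something and sharing is bilateral, so a popular user receives so much content that he stops producing. This argument assumes that he knows he is popular.

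We study the same game under the correlated equilibria of Aumann [5]. Several earlier works are related. Gilles [7] discusses correlation devices in link formation under consent. Haghtalab, Qiao and Yang [8] design private signals about agents' positions in a fixed collaboration network, and [9], [10] study play on an exogenous network that is imperfectly known. Ashlagi, Monderer and Tennenholtz [6] introduced the welfare ratio used in Section IV. Our constructions borrow two known ideas: pooling several states under one recommendation [5], [11], and letting rare events govern behavior through higher-order beliefs [12], [13]. We know of no earlier analysis of mixed or correlated equilibria of the game in [1].

Under the assumptions of Section II, we establish the following properties of large OSNs.

(1) **Equilibrium.** Independent randomization leaves expected audiences bounded (Theorem 1). For all link costs below the no-link threshold, private recommendations concentrate all subscriptions on a fixed number of high producers, outside an event of probability $O(1/n)$ (Theorem 2). Neither this probability, the range of link costs, nor the production level can be essentially improved (Theorem 3 and Lemma 1).

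(2) **Transparency.** Suppose that total output is public, links are cheap, and the benefit satisfies a curvature bound. If the elasticity of substitution is below two, everybody's production is at most proportional to the link cost. If it is at least two, influencers can produce a constant amount (Theorem 4).

(3) **Social Welfare.** For the logarithmic benefit used in [1] and cheap links, recommendations multiply welfare by a factor tending to the elasticity of substitution (Theorem 5).

Section II gives the model, Section III analyzes equilibria, and Section IV compares their welfare. Section V concludes. The proofs are in the appendices.

## II. SYSTEM MODEL

Each user $i\in N=\{1,\dots,n\}$ chooses a production level $x_i\ge0$ and a set $L_i\subseteq N\setminus\{i\}$ of subscriptions. Choices are simultaneous, so a user does not observe his subscribers beforehand. We write $i\sim j$ if $j\in L_i$ or $i\in L_j$. As in [1],

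$$u_i=v\Big(\big[x_i^\rho+\sum_{j\sim i}x_j^\rho\big]^{1/\rho}\Big)-cx_i-\gamma|L_i|,$$

where $c,\gamma>0$ and $\rho\in(0,1)$. The elasticity of substitution is $1/(1-\rho)$.

We call $y_i=x_i^\rho$ the *output* of user $i$. Put $S_i=\sum_{j\sim i}y_j$, $Y_i=y_i+S_i$, $F(Y)=v(Y^{1/\rho})$ and $C(y)=cy^{1/\rho}$. Then

$$u_i=F(Y_i)-C(y_i)-\gamma|L_i|,\qquad C'(y)=\frac c\rho\,y^r,\qquad r=\frac1\rho-1. \tag{1}$$

*Assumption 1*: $F$ is twice continuously differentiable on $[0,\infty)$, with $F(0)=0$, $F'>0$, $F''<0$ and $F'(Y)\to0$ as $Y\to\infty$.

*Assumption 2*: $YF'(Y)$ is nondecreasing.

Assumption 1 is in force throughout, and Assumption 2 is used only where stated. Both hold for $F(Y)=\log(1+Y)$, which is the example of [1] up to a constant factor. The condition $F''<0$ is Assumption 3 of [1]. We omit the condition $v'(0)<\infty$ listed there, which that example violates and which would force $F'(0)=0$.

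For $q\in(0,1]$, let

$$V_q(S)=\max_{y\ge0}\{qF(y+S)-C(y)\},$$

and let $\phi_q(S)>0$ be the maximizer. The first-order condition gives

$$V_q'(S)=qF'(\phi_q(S)+S)=C'(\phi_q(S)),\qquad \phi_q'=\frac{qF''}{C''-qF''}<0. \tag{2}$$

Hence $V_q$ is increasing and strictly concave, and $\phi_q$ and $V_q'$ decrease to zero. We drop the subscript when $q=1$. The autarky output is $\bar y=\phi(0)$, with production $\bar x=\bar y^{1/\rho}$. Finally, put

$$\gamma_0=V(\bar y)-V(0).$$

Limits in $n$ are taken with all other parameters fixed. The symbols $\lesssim$ and $\gtrsim$ hide positive constants that depend only on $F,c,\rho$.

## III. EQUILIBRIUM ANALYSIS

### *A. Definition and basic properties*

The platform draws a profile $s=(y_i,L_i)_{i\in N}$ from a known distribution and shows each user his own component $s_i$. Write $E_i$ and $P_i$ for expectation and probability given $s_i$. Statements about recommendations hold almost surely.

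**Definition 1 (Correlated Equilibrium).** The distribution is a *correlated equilibrium* if each recommendation $s_i$ maximizes $E_iu_i(\cdot,s_{-i})$. It is *strict* if the maximizer is always unique. It is a *mixed Nash equilibrium* if the $s_i$ are independent. It is *transparent* if total output $\sum_iy_i$ is almost surely constant.

If the platform announces total output along with its recommendations, then play conditional on each announcement is a transparent equilibrium.

**Definition 2 ($k$-Star).** A network is a *$k$-star* if there is a set $H$ of $k$ *hubs* such that $L_i=\emptyset$ for $i\in H$ and $L_i=H$ for all other $i$. A 1-star is the usual star.

**Lemma 1.** *There are constants $K_0$ and $\underline y>0$, independent of $n$, such that in every correlated equilibrium:*

*(1) $0<y_i\le\bar y$ and $C'(y_i)=E_iF'(Y_i)$;*

*(2) $|L_i|\le K_0$;*

*(3) $y_i\ge\underline y$ whenever $L_i\ne\emptyset$.*

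*Proof*: See Appendix A. ■

By Statement (3), no recommendation scheme can make subscribers stop producing, as they do in [3]. We therefore use "law of the few" in the sense of [1, Theorem 4]: the high producers, to whom the subscriptions go, are a vanishing fraction of the population.

**Lemma 2.** *Suppose Assumption 2 holds and $\gamma<\gamma_0$. Consider a correlated equilibrium and a number $M$ with $E_iy_j\le M$ for all $i\ne j$. Let $K$ be the largest value that any $|L_i|$ takes with positive probability, and let $\mu=\frac1n\sum_iEy_i$. Then $K\ge1$ and*

$$\gamma\lesssim MF'(KM),\qquad \frac1n\sum_iEY_i\le3KM,\qquad M\mu^r\gtrsim\gamma,\qquad M\gtrsim\gamma^\rho. \tag{3}$$

*Proof*: See Appendix A. ■

### *B. Equilibria with independent randomization*

The saturation argument of [1] survives mixing.

**Theorem 1.** *(1) There is a constant $D$, independent of $n$, such that in every mixed Nash equilibrium each user has at most $D$ subscribers in expectation. With probability $1-o(1)$, nobody has more than $\log n$ subscribers.*

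*(2) If Assumption 2 holds, $\gamma<\gamma_0$, and $n$ is sufficiently large, then $x_i\lesssim\gamma$ for all $i$ in every mixed Nash equilibrium.*

*Proof*: See Appendix B. ■

These conclusions also hold when users first observe a public signal, since play conditional on the signal is a mixed Nash equilibrium.

### *C. Equilibria with private recommendations*

We first record when the subscribers in a $k$-star are content with their links.

**Definition 3 (Admissible Pair).** Let $k\ge1$ be an integer, let $0<h<\bar y$, and put $\ell=\phi(kh)$. The pair $(k,h)$ is *admissible* if

$$\ell<h,\qquad V(kh+\ell)-V(kh)<\gamma<V(kh)-V((k-1)h). \tag{4}$$

**Lemma 3.** *For each admissible pair there is $\eta>0$ with the following property. Suppose user $i$ knows that he has no subscribers. Suppose also that there is a set $L$ of $k$ other users such that $E_i|y_j-h|\le\eta$ for $j\in L$ and $E_i|y_j-\ell|\le\eta$ for $j\notin L\cup\{i\}$. Then $L$ is his unique optimal set of subscriptions.*

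*Proof*: See Appendix C. ■

The main result is that the hubs' incentives impose no further condition. Define

$$w(k,h)=\frac{k\,C'(h)}{F'(h)-C'(h)}.$$

**Theorem 2.** *Let $(k,h)$ be admissible. For all sufficiently large $n$, there is a strict correlated equilibrium whose network is a $k$-star with probability at least*

$$1-\frac{A_0\,w(k,h)}{n},$$

*where $A_0$ does not depend on $h$ or $n$. In this $k$-star the hubs have output $h+o(1)$ and all other users have output $\ell+o(1)$.*

*Proof*: See Appendix C. ■

The construction uses two rare states. In one of them the network is empty, and some users receive the same recommendation as a hub. Being a hub is itself an event of probability about $k/n$. A state of probability $O(1/n)$ can therefore persuade a hub that he probably has no audience, so he keeps producing.

A user who believes he is isolated would like to subscribe to strangers. To prevent this, most users in the empty state are told to produce almost nothing. They obey because of the other rare state, in which that recommendation comes with a large audience.

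For $\gamma<\gamma_0$, let $k^*$ be the largest $k$ with $V(k\bar y)-V((k-1)\bar y)>\gamma$.

**Corollary 1.** *Let $\rho\in(0,1)$, $\gamma<\gamma_0$ and $\delta>0$. For large $n$ there is a strict correlated equilibrium in which, with probability $1-O(1/n)$, there are exactly $k^*$ highest producers. They each produce at least $\bar x-\delta$, and all other users subscribe to exactly these users.*

*Proof*: Since $\phi(k^*\bar y)<\bar y$, all inequalities in (4) hold strictly at $(k^*,\bar y)$. Thus $(k^*,h)$ is admissible for all $h<\bar y$ close to $\bar y$, and Theorem 2 applies. ■

By Lemma 1, nobody can be induced to produce more than $\bar x$. The next theorem shows that the other features of the construction are also optimal.

**Theorem 3.** *(1) If $\gamma>\gamma_0$, no link forms in any correlated equilibrium.*

*(2) Fix $k\ge 1$. For any sequence of correlated equilibria with $n\to\infty$, let $\pi_n$ be the probability that the network is not a $k$-star. Then $\liminf n\pi_n>0$. If the hubs of these $k$-stars always have output at least $h-o(1)$, where $0<h<\bar y$, then*

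$$\liminf n\pi_n\ge w(k,h).$$

*Proof*: See Appendix C. ■

For admissible pairs, the least exceptional probability is thus of order $w(k,h)/n$, with a ratio between the two bounds that does not depend on $h$.

### *D. Equilibria with public total output*

Theorem 2 relies on uncertainty about the whole population. The next construction hides only the users' names.

**Proposition 1.** *Let $(k,h)$ be admissible and put $q=C'(h)/F'(h)$. Suppose that $q=m/(m+ak)$ for positive integers $a,m$, and that*

$$V_q(\ell)-V_q(0)<\gamma. \tag{5}$$

*Take $m$ isolated users, and split the others into $a$ disjoint $k$-stars whose sizes differ by at most one. For large $n$, there are outputs $h+o(1)$ for hubs and isolated users, and $\ell+o(1)$ for the rest, such that a uniformly random relabeling of this profile is a strict transparent equilibrium.*

*Proof*: See Appendix C. ■

For example, take $F(Y)=\log(1+Y)$, $\rho=1/2$, $c=1/48$ and $\gamma=1/2$. With $k=1$ and $h=4$ we get $\ell=3$, $q=5/6$, $V'(4)=1/8$ and $V_q'(0)=1/6$. Strict concavity gives (4) and (5). Hence a star together with five isolated users is sustained with probability one for every large $n$. Six users produce about 16, and all the others produce about 9.

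Transparency does limit how much influencers can produce. A subscriber values a hub at roughly $hC'(\ell)$, while a high producer values a stranger at roughly $\ell C'(h)$. The first value should exceed $\gamma$ and the second should not. Their ratio is $(h/\ell)^{1-r}$, which suggests a threshold at $\rho=1/2$. The next theorem confirms this for all transparent equilibria, whatever their form.

**Theorem 4.** *Suppose Assumption 2 holds and $\gamma$ is sufficiently small in terms of $F,c,\rho$.*

*(1) If $\rho>1/2$, then for every $\delta>0$ and all large $n$ there is an equilibrium as in Proposition 1 whose hubs produce at least $\bar x-\delta$.*

*(2) If $\rho=1/2$, then for all large $n$ there is such an equilibrium whose hubs produce $x_i\gtrsim1$.*

*(3) If $\rho<1/2$, then for all large $n$ every transparent equilibrium has $x_i\lesssim\gamma$ for all $i$.*

*Proof*: See Appendix C. ■

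## IV. SOCIAL WELFARE AND THE VALUE OF RECOMMENDATIONS

Let $W=\frac1n\sum_iEu_i$. The *mediation value* [6] is the supremum of $W$ over correlated equilibria divided by its supremum over mixed Nash equilibria. The latter exist: outputs above $\bar y$ are dominated, and a game with finitely many players, compact metric action sets and continuous payoffs has a mixed equilibrium [14].

**Theorem 5.** *Let $F(Y)=\log(1+Y)$. There is a constant $A$, depending only on $c$ and $\rho$, such that the following hold for all sufficiently small $\gamma$ and all $n\ge n_0(\gamma)$.*

*(1) Every mixed Nash equilibrium has $|W-(1-\rho)\log(1/\gamma)|\le A$.*

*(2) Every correlated equilibrium has $W\le\log(1/\gamma)+A$, and one from Theorem 2 has $W\ge\log(1/\gamma)-A$.*

*(3) If $\rho\ge1/2$, some transparent equilibrium has $W\ge\log(1/\gamma)-A$. If $\rho<1/2$, every transparent equilibrium has $W\le(1-\rho)\log(1/\gamma)+A$.*

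*Proof*: See Appendix D. ■

**Corollary 2.** *For $F(Y)=\log(1+Y)$, the upper and lower limits of the mediation value as $n\to\infty$ both tend to $1/(1-\rho)$ as $\gamma\to0$.*

*Proof*: Divide the bounds in Statement (2) by those in Statement (1). ■

To leading order, publishing total output preserves all of this gain when the elasticity of substitution is at least two, and none of it otherwise.

## V. CONCLUSION AND FUTURE RESEARCH

In the game of [1], content heterogeneity rules out large audiences when users act on public information and randomize independently. With private recommendations, an exceptional event of probability of order $1/n$ is necessary and sufficient to sustain any admissible $k$-star. We have not determined the best constant $A_0$ in Theorem 2. It also remains open whether the threshold in Theorem 4 moves when Assumption 2 fails.

## APPENDIX A

*1) Proof of Lemma 1*

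(1) Any output above $\bar y$ is strictly dominated by $\bar y$. Since $C'(0)=0<F'$, the optimal output is positive and satisfies the first-order condition.

(2) By concavity, dropping all subscriptions reduces the benefit by at most $F(|L_i|\bar y)$. Thus $\gamma|L_i|\le F(|L_i|\bar y)$. This bounds $|L_i|$ because $F(Y)/Y\to0$.

(3) Choose $T$ with $\bar yF'(T)\le\gamma/2$. Dropping one subscription is unprofitable, so

$$\gamma\le\bar y\,E_iF'\big((Y_i-\bar y)_+\big)\le\frac\gamma2+\bar yF'(0)\,P_i(Y_i\le T+\bar y).$$

By Statement (1), $C'(y_i)\ge F'(T+\bar y)\,\gamma/(2\bar yF'(0))$. ■

*2) Proof of Lemma 2*

Put $\kappa=\max\{2,F'(0)/F'(2\bar y)\}$. Using Assumption 2 for $Y\ge\bar y$ and monotonicity for $Y\le\bar y$, we have

$$F'(Y)\le\kappa F'(Y+\bar y)\qquad\text{for all }Y\ge0. \tag{6}$$

If $K=0$, everyone has output $\bar y$, and subscribing to one user gains $\gamma_0-\gamma>0$. So $K\ge1$.

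Take a recommendation with $|L_i|=K$. Since dropping $j\in L_i$ is unprofitable, (6) gives $\gamma\le\kappa E_i[y_jF'(Y_i)]$. Sum over $j\in L_i$ and put $T=\sum_{j\in L_i}y_j\le Y_i$. Then

$$\gamma K\le\kappa E_i[TF'(T)]\le\kappa\,E_i[KM+T]\,F'(KM)\le2\kappa KMF'(KM).$$

The middle step uses Assumption 2 when $T\le KM$ and concavity otherwise. This proves the first claim.

For the second claim, take expectations in

$$\sum_iY_i\le\sum_iy_i+\sum_i\sum_{j\in L_i}(y_i+y_j).$$

The result is at most $n(1+2K)M\le3nKM$.

Now choose $i$ uniformly at random. By Markov's inequality, $E_iY_i\le6KM$ with probability at least $1/2$. In that case $P_i(Y_i\le12KM)\ge1/2$, and

$$C'(y_i)\ge\tfrac12F'(12KM)\ge\tfrac1{24}F'(KM)\gtrsim\gamma/M.$$

Hence $\mu^r\gtrsim\gamma/M$. The last claim follows from $\mu\le M$ and $r+1=1/\rho$. ■

## APPENDIX B

*1) Proof of Theorem 1*

Put $m_j=Ey_j$ and $p_{ij}=P(j\in L_i)$.

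(1) The number $B_j$ of subscribers of $j$ is a sum of independent indicators, and it is independent of $s_j$. Suppose $d=EB_j>0$. Someone is then willing to subscribe to $j$, so $m_j\ge\gamma/F'(0)$. By Lemma 1 and Chebyshev's inequality, every output that $j$ uses satisfies

$$C'(y_j)\le EF'(\underline yB_j)\le F'(\underline yd/2)+4F'(0)/d.$$

The right side is therefore at least $C'(\gamma/F'(0))$. It tends to zero as $d\to\infty$, so $d\le D$ for some constant $D$. Finally, $P(B_j\ge t)\le D^t/t!$, and a union bound with $t=\lceil\log n\rceil$ gives the last claim.

(2) Let $M=m_1=\max_jm_j$. By Lemma 2, $M\gtrsim\gamma^\rho$.

Let $Y_i^{-j}$ be $Y_i$ without the contribution of $j$. Given $s_i$, it is independent of $s_j$. By (6), $F'(Y_i)\le F'(Y_i^{-j})\le\kappa F'(Y_i)$. Dropping a subscription to $j$ loses at most $m_jE_iF'(Y_i^{-j})$. Adding one gains at least $E[y_j1_{i\notin L_j}]\,E_iF'(Y_i^{-j}+\bar y)$. Therefore

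$$\gamma\le\kappa\,m_jC'(y_i)\qquad\text{if }j\in L_i, \tag{7}$$

$$(m_j-\bar yp_{ji})\,C'(y_i)\le\kappa\gamma\qquad\text{if }j\notin L_i\cup\{i\}. \tag{8}$$

Put $\lambda=\min\{1/(2\kappa^2),2^{-1-1/r}\}$ and $G=\{j:m_j\ge\lambda M\}$. We show that $|G|\to\infty$ as $n\to\infty$, uniformly over equilibria, by counting links in two ways.

Call $i$ *special* if $i=1$ or $\bar yp_{1i}>M/2$. Since $\sum_ip_{1i}\le K_0$, the number of special users is bounded independently of $n$. If $i$ is not special and $1\notin L_i$, then (8) gives $C'(y_i)\le2\kappa\gamma/M$, and (7) gives $L_i\subseteq G$. So every link points into $G$, or is bought by a special user, or is bought by a subscriber of user 1. The expected number of links is thus at most $D|G|+O(1)$.

Next, suppose $j$ is isolated with probability at least $1/2$. Then $P(L_j=\emptyset)\ge1/2$ and $P(B_j=0)\ge1/2$. Whenever $L_j=\emptyset$, independence gives $C'(y_j)\ge F'(\bar y)/2=C'(\bar y)/2$. Hence $m_j\ge2^{-1-1/r}\bar y$, and $j\in G$. Users outside $G$ therefore have expected degree at least $1/2$, so the expected number of links is at least $(n-|G|)/4$. The two counts give $|G|\to\infty$.

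Fix any user $i$ and any action that he uses. We have $|L_i|\le K_0$ and $\sum_jp_{ji}\le D$. For large $n$, some $j\in G\setminus(L_i\cup\{i\})$ therefore has $\bar yp_{ji}\le\lambda M/2$. By (8), $y_i^r\lesssim\gamma/M\lesssim\gamma^{1-\rho}$. Thus $y_i\lesssim\gamma^\rho$ and $x_i\lesssim\gamma$. ■

## APPENDIX C

*1) Proof of Lemma 3*

Consider subscribing to $a$ users in $L$ and $b$ users outside $L$, and put $t=a+b$. Since $F$ is $F'(0)$-Lipschitz, the best payoff with these subscriptions is within $F'(0)\eta t$ of

$$R(a,b)=V(ah+b\ell)-\gamma t.$$

Let $\delta>0$ be the least of the three numbers

$$V(kh)-V((k-1)h)-\gamma,\qquad V(kh)-V(kh-h+\ell),\qquad \gamma-V(kh+\ell)+V(kh).$$

Let $(a,b)\ne(k,0)$. Then $ah+b\ell$ is at most $th$ if $t<k$, at most $kh-h+\ell$ if $t=k$, and at most $kh+(t-k)\ell$ if $t>k$. In each case, concavity of $V$ gives

$$R(k,0)-R(a,b)\ge\delta\max\{1,|t-k|\}.$$

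The two approximation errors total at most $F'(0)\eta(t+k)\le F'(0)\eta(2k+1)\max\{1,|t-k|\}$. So any $\eta<\delta/((2k+1)F'(0))$ works. ■

*2) Proof of Theorem 2*

*Constants.* Put $w=w(k,h)$, $q=C'(h)/F'(h)=w/(w+k)$ and $\ell_0=\phi(k\bar y)$. Choose $\varepsilon\in(0,1)$, then $\zeta>0$, then an integer $b>k$, such that

$$2\varepsilon\bar yF'(0)<\gamma,\qquad 2\zeta\le C'(\varepsilon\bar y),\qquad 2\zeta\bar y<\gamma,\qquad F'((b-k)\ell_0)\le\zeta.$$

Put $\Lambda=2bF'(0)/\zeta$. None of $\varepsilon,\zeta,b,\Lambda$ depends on $h$ or $n$.

*The distribution.* There are three roles: creator, idler and subscriber. Creators and idlers are told to form no links. With $\theta=w/(\varepsilon n)$, the platform draws one of three states.

- **State I**, with probability $1-(1+\Lambda)\theta$. A uniformly random set of $k$ users are creators. All others subscribe to exactly these users.
- **State II**, with probability $\Lambda\theta$. The users are ordered uniformly at random and split into $\lfloor n/b\rfloor$ blocks of size at least $b$. The first $k$ users of each block are idlers. The rest of the block subscribes to exactly these users.
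- **State III**, with probability $\theta$. Each user is independently a creator with probability $\varepsilon$, and an idler otherwise. The network is empty.

We take $A_0=(1+\Lambda)/\varepsilon$.

*Outputs.* Give each role one output in $[0,\bar y]$, and keep the links as prescribed. Given his role, a user has a unique optimal output in $[0,\bar y]$, and it depends continuously on the three assigned outputs. By symmetry, a subscriber's optimal output does not depend on which set he is shown. Brouwer's theorem gives a fixed point $(h_n,z_n,\ell_n)$ for creators, idlers and subscribers. A subscriber receives at most $k\bar y$, so $\ell_n\ge\ell_0$.

It remains to check the links. At any fixed output, adding subscriptions to a set $J$ raises the expected benefit by at most

$$\sum_{j\in J}E_i[y_jF'(S_i)]. \tag{9}$$

*Idlers.* A given user is an idler in State III with probability at most $\theta$. He is an idler in State II with probability at least $\Lambda\theta/(2b)$. His posterior probability of State III is therefore at most $\zeta/F'(0)$. In State II he has $S_i\ge(b-k)\ell_0$. Hence $E_iF'(S_i)\le2\zeta$. It follows that $z_n\le\varepsilon\bar y$, and that each term of (9) is at most $2\zeta\bar y<\gamma$.

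*Creators.* A creator's posterior probability of State III is

$$q_n=\frac{w}{w+k(1-(1+\Lambda)\theta)}\longrightarrow q.$$

His first-order condition is

$$C'(h_n)=q_nF'(h_n)+(1-q_n)F'(h_n+(n-k)\ell_n).$$

The last term vanishes, and $h$ is the unique root of $C'=qF'$. Thus $h_n\to h$. In State III, every other user has expected output at most $2\varepsilon\bar y$. Each term of (9) is therefore at most

$$\bar yF'((n-k)\ell_0)+2\varepsilon\bar yF'(0),$$

which is less than $\gamma$ for large $n$.

*Subscribers.* A subscriber never receives a link. Whichever set he is shown, his posterior probability of State I is $1-O(1/n)$. His first-order condition gives $\ell_n\to\phi(kh)=\ell$. For large $n$, Lemma 3 shows that his recommended set is uniquely optimal.

Finally, (4) implies $h>\gamma/F'(0)>2\varepsilon\bar y$, so $h_n\ne z_n$ for large $n$. The recommended action thus reveals exactly the information used above. Every recommendation is a unique best response. ■

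*3) Proof of Theorem 3*

(1) Suppose $j\in L_i$. Let $S\ge0$ be the content that $i$ would receive after dropping $j$. Put

$$U(t)=\max_y\{E_iF(y+S+t)-C(y)\},$$

with maximizer $y(t)$. Then $y(t)\le\phi(t)$, so $U'(t)=C'(y(t))\le V'(t)$. Dropping $j$ and adjusting output therefore loses at most $U(\bar y)-U(0)\le\gamma_0<\gamma$. This is a profitable deviation.

(2) It suffices to consider subsequences along which $\pi_n\to0$. Let $\mathcal S$ be the event that the network is a $k$-star. For $t\in(0,\bar y)$, let $\nu_n(t)$ be the expected number of hubs with output at least $t$, counted as zero outside $\mathcal S$. By Lemma 1(1),

$$E\sum_i1\{L_i=\emptyset,\ y_i\ge t\}\,\big(F'(Y_i)-C'(y_i)\big)=0.$$

Outside $\mathcal S$, each of the $n$ terms is at most $F'(t)-C'(t)$. On $\mathcal S$ only hubs contribute, and Lemma 1(3) gives $Y_i\ge(n-k)\underline y$ for each hub. Thus

$$n\pi_n\big(F'(t)-C'(t)\big)\ge\nu_n(t)\big(C'(t)-F'((n-k)\underline y)\big). \tag{10}$$

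If hubs have output at least $h-o(1)$, then $\nu_n(t)\to k$ for every $t<h$. Letting $t\uparrow h$ in (10) gives $\liminf n\pi_n\ge w(k,h)$.

In general, take $t=\gamma/(2F'(0))$. Every recommended link $j\in L_i$ satisfies $E_iy_j\ge2t$; in particular, $t<\bar y$. Sum over all links and use $y_j-2t\le\bar y\,1\{y_j\ge t\}-t$. This gives

$$0\le(n-k)\big(\bar y\,\nu_n(t)-(1-\pi_n)kt\big)+\pi_nnK_0\bar y.$$

So $\liminf\nu_n(t)\ge kt/\bar y>0$, and (10) completes the proof. ■

*4) Proof of Proposition 1*

Hubs and isolated users share one role. A user in this role is isolated with posterior probability $q$. As in the proof of Theorem 2, Brouwer's theorem gives outputs $h_n$ and $\ell_n\ge\phi(k\bar y)$ that are optimal for the prescribed links. Every hub receives content of order $n$, so $C'(h_n)=qF'(h_n)+o(1)$. Hence $h_n\to h$ and $\ell_n=\phi(kh_n)\to\ell$.

For a subscriber, each other user outside his recommended set has output $\ell_n$ with probability $1-O(1/n)$. Lemma 3 therefore applies.

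Now consider a user in the other role, and put $\Phi=(1-q)E[F(S_i)\mid i\text{ is a hub}]$. Obedience pays at least $\Phi+V_q(0)$. Suppose he chooses $y\le\bar y$ and $t\ge1$ subscriptions. If he is a hub, his benefit is at most $F(S_i)+(t+1)\bar yF'(S_i)$. If he is isolated, each other user's output differs from $\ell$ by $o(1)$ in conditional mean. His payoff is thus at most

$$\Phi+V_q(t\ell)-\gamma t+t\cdot o(1)\le\Phi+V_q(0)+t\big(V_q(\ell)-V_q(0)-\gamma+o(1)\big),$$

where $o(1)$ is uniform over deviations. By (5), every such deviation is strictly worse for large $n$. Total output is constant by construction. ■

*5) Proof of Theorem 4*

(1) Take $k=k^*$ and $\ell_0=\phi(k\bar y)$. By maximality of $k$ and (6),

$$\gamma\ge V((k+1)\bar y)-V(k\bar y)\ge\bar yF'(\ell_0+(k+1)\bar y)\ge\bar y\,C'(\ell_0)/\kappa.$$

So $\ell_0\lesssim\gamma^{1/r}$. Since $r<1$, we have $F'(0)\ell_0<\gamma$ for small $\gamma$.

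Take $a=1$, $q=m/(m+k)$ and $h=\phi_q(0)$. As $m\to\infty$, we have $h\to\bar y$ and $\ell\to\ell_0$. For a large fixed $m$, the pair $(k,h)$ is admissible and $V_q(\ell)-V_q(0)\le F'(0)\ell<\gamma$. Proposition 1 applies.

(2) Here $C'(y)=2cy$. Put $\alpha=-F''(0)/F'(0)>0$, $q=1/(1+a)$ and $h=\phi_q(0)$. Then $q=2ch/F'(h)$. As $a\to\infty$, we have $h\to0$, and (2) gives $\phi_q'(0)/h\to-\alpha$. Fix $a$, independently of $\gamma$, so large that

$$\phi_q'(0)<-\alpha h/2,\qquad 8ch<\alpha F'(1).$$

Let $k$ be the largest integer with $V(kh)-V((k-1)h)>\gamma$, and take $m=k$. As $\gamma\to0$, we have $k\to\infty$ and $\ell=\phi(kh)\to0$. For small $\gamma$ the pair $(k,h)$ is therefore admissible. Integrating $V_q'=2c\phi_q$ also gives

$$V_q(\ell)-V_q(0)\le2ch\ell\,(1-\alpha\ell/4). \tag{11}$$

On the other hand, maximality of $k$ and Assumption 2 give

$$\gamma\ge hF'(\ell+(k+1)h)\ge\frac{k}{k+1}\,hF'(\ell+kh)=2ch\ell\Big(1-\frac1{k+1}\Big). \tag{12}$$

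Once $(k+1)h\ge1$, Assumption 2 also gives $2c\ell\ge F'((k+1)h)\ge F'(1)/((k+1)h)$. Hence

$$\frac1{k+1}\le\frac{2ch\ell}{F'(1)}<\frac{\alpha\ell}4.$$

Now (11) and (12) imply (5). Proposition 1 applies, with $h$ independent of $\gamma$.

(3) Let $M$ be the essential supremum of all outputs. The average output equals the constant $\mu$. Adding a subscription to $j\ne i$ is unprofitable, so (6) gives

$$E_i\big[y_j1\{j\not\sim i\}F'(Y_i)\big]\le\kappa\gamma.$$

Summing over $j\ne i$ yields $E_i[(n\mu-Y_i)F'(Y_i)]\le n\kappa\gamma$. By Assumption 2, $Y_iF'(Y_i)\le n\bar yF'(n\bar y)$. With Lemma 1(1), we obtain

$$\mu\,C'(y_i)\le\kappa\gamma+\bar yF'(n\bar y)\le2\kappa\gamma$$

for large $n$. Thus $\mu\lesssim\gamma/M^r$. Lemma 2 now gives

$$\gamma\lesssim M\mu^r\lesssim\gamma^rM^{1-r^2}.$$

Since $r>1$, this means $M^{r+1}\lesssim\gamma$. Finally, $x_i=y_i^{r+1}\le M^{r+1}$. ■

## APPENDIX D

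*1) Proof of Theorem 5*

*Upper bounds.* The first inequality in (3) reads $\gamma\lesssim M/(1+KM)$, so $K\lesssim1/\gamma$. By the second inequality and Jensen's inequality,

$$W\le\log(1+3KM).$$

We can always take $M=\bar y$. We can take $M\lesssim\gamma^\rho$ in mixed Nash equilibria by Theorem 1(2), and in transparent equilibria with $\rho<1/2$ by Theorem 4(3). This proves all the upper bounds.

*Lower bounds in (2) and (3).* Put $t=\lceil1/\gamma\rceil$. Every recommendation has nonnegative expected utility, since a user can produce nothing and form no links. In each construction, a given user is a subscriber with probability $1-o(1)$, and then has expected utility $V(kh)-k\gamma+o(1)$.

The integer $k^*$ maximizes $V(k\bar y)-k\gamma$. Hence, for $\gamma\le1$,

$$V(k^*\bar y)-k^*\gamma\ge\log(1+t\bar y)-t\gamma\ge\log(\bar y/\gamma)-2.$$

Taking $h$ close to $\bar y$ proves the bound for Theorem 2 and for Theorem 4(1). In Theorem 4(2), $h$ is independent of $\gamma$ and $k$ maximizes $V(kh)-k\gamma$. The same estimate then applies with $h$ in place of $\bar y$.

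*Lower bound in (1).* Use the notation of Appendix B. For large $n$, any user can produce nothing and subscribe to $t$ other members of $G$. Their total output $T$ is a sum of independent variables in $[0,\bar y]$. Its mean is $\tau\ge t\lambda M\gtrsim\gamma^{\rho-1}$, and its variance is at most $\bar y\tau$. By Chebyshev's inequality,

$$E\log(1+T)\ge\Big(1-\frac{4\bar y}\tau\Big)\log(1+\tau/2)\ge\log(1+\tau/2)-2\bar y.$$

The subscriptions cost at most 2. Each user's equilibrium payoff is at least the payoff of this deviation, and hence at least $(1-\rho)\log(1/\gamma)-A$. ■
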